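# Uniqueness and Sensitivity of Saddle Point Mirror Descent Dynamics – Sharp Joint Conditions on the Objective and the Mirror Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained saddle point problems are often solved by mirror descent, whose continuous-time model is a projected dynamical system in the Hessian metric of the mirror map. This paper determines when that system has only one solution. Let $\omega$ be a modulus of continuity for the Hessian of the mirror map, and $\nu$ one for the gradient of the objective. On polytopes and smooth convex bodies, solutions are unique for all convex-concave problems with these moduli if and only if
$$\int_0^1\frac{dr}{\nu(r)\,\omega\big(r/\nu(r)\big)}=\infty .$$
This can hold when neither modulus satisfies Osgood's condition. For convex minimization we obtain a second exact condition, which is strictly weaker. We also find the worst-case exponential rate at which nearby trajectories separate. For a $\beta$-smooth objective and an $a$-Hölder Hessian, it has order $\beta^{1-a}$ for saddle point problems and $\beta^{(1-a)/(1+a)}$ for minimization. Finally, the same two conditions decide whether the Stochastic Saddle Point Mirror Descent (SSPMD) algorithm has a well-defined small step-size limit.

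## I. Introduction

Min-max problems arise in zero-sum games, constrained optimization and adversarial learning. Algorithms for them are commonly studied through differential equations, and constraints turn these equations into projected dynamical systems. In the Euclidean metric, a convex-concave problem generates a maximal monotone flow. Its trajectories never move apart, however rough the objective is [2].

Paul, Mahindrakar and Kalaimani [1] model saddle point mirror descent by a projected differential inclusion in the metric $\nabla^2R$, where $R$ is the mirror map. They prove existence and study stability, and they compare the SSPMD iterates with the whole set of solutions from a given point. When they need to compare two individual trajectories, in their zeroth-order analysis, they assume that both $\nabla^2R$ and the gradient $\nabla L$ of the objective are Lipschitz [1, Assumptions 7 and 8]. Lipschitz continuity of both the metric and the vector field is also the hypothesis of the uniqueness theorems in [3, Theorem 2.2] and [4].

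This raises a question: how much regularity does one need from $R$ and $L$ together before the initial point determines the trajectory? Two extreme cases suggest a trade-off. If $R$ is quadratic, nothing is needed from $L$. If no normal cone is present and $\nabla L$ is Lipschitz, passing to the variable $\nabla R$ removes the Hessian altogether [5], [6]. The theory of doubly nonlinear equations gives uniqueness results when one of the two operators is linear and self-adjoint, and shows that uniqueness can fail in general [7]. To our knowledge, the trade-off between the two regularities has not been determined.

The quantitative form of the question concerns sensitivity to the initial point. Vansover-Hager et al. [8] recently showed that mirror descent with a well-conditioned mirror map can amplify perturbations exponentially on a $1$-smooth convex problem. Their example has a clock coordinate and a transverse plane, a layout that ours shares. We find the optimal exponent for the flow in terms of the smoothness constant and the modulus of the Hessian. We also determine exactly when the amplification can become infinite.

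Three older ideas enter the proofs:

- We compare solutions through the symmetrized Bregman divergence, as Mielke and Theil do for rate-independent systems with smooth energies [9].
- We freeze a rough coefficient on short time windows and prove optimality by parametric resonance. This is modeled on the work of Colombini, De Giorgi and Spagnolo on wave equations [10], where the growth rate $\beta^{1-a}$ appears at frequency $\beta$.
- We handle constraints with a maximum of quadratic forms, adapted from Lipschitz estimates for polyhedral Skorokhod and play operators [11], [12].

The contributions are as follows.

1. We give a necessary and sufficient condition on $(\omega,\nu)$ for uniqueness in saddle point problems, and another for minimization (Theorems 1 and 2). When the condition fails, there is a strongly convex-concave, respectively strongly convex, problem in three variables with non-uniqueness from an open set of initial points.
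2. We prove upper and lower bounds of the same order on the exponential rate of separation (Theorems 1 and 3). The saddle point rate can be polynomially larger than the minimization rate.
3. We show that the trade-off disappears on arbitrary convex sets (Corollary 1), and that the two conditions characterize convergence of SSPMD to a single trajectory as the step size vanishes (Corollary 2).

The table shows when uniqueness holds for some moduli, described by their behavior near $r=0$.

| $\omega(r)$ | $\nu(r)$ | Saddle point | Minimization |
|---|---|---|---|
| arbitrary | $r$ or $r\log\frac1r$ | always | always |
| $r^a$, $0<a<1$ | $r\log^b\frac1r$ | iff $b\le\frac1{1-a}$ | iff $b\le\frac{1+a}{1-a}$ |
| $\log^{-a}\frac1r$, $a>0$ | $r\log\frac1r\,(\log\log\frac1r)^b$ | iff $b\le1+a$ | iff $b\le1+2a$ |
| $r\log^a\frac1r$, $a>0$ | $r\exp(\log^b\frac1r)$, $0<b<1$ | iff $ab\le1$ | iff $ab\le1$ |

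## II. Notation and Math Preliminary

### A. Notation

We write $|\cdot|$ for the Euclidean norm and the induced operator norms. The normal cone of a convex set $\mathcal Z$ at $z$ is $\mathcal N_{\mathcal Z}(z)$. The letters $c,C$ denote positive constants that may change from line to line.

### B. Math Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For any modulus, $\omega(r)/r$ is nonincreasing, so
$$\omega(\lambda r)\le\lambda\,\omega(r)\quad(\lambda\ge1),\qquad \omega(\ell)\min\{1,r/\ell\}\le\omega(r).\tag{1}$$
Throughout, $\omega$ and $\nu$ are moduli and $\omega(1)=1$. Hence $r\le\omega(r)\le1$ on $[0,1]$.

For $k\in\{1,2\}$ and $\beta>0$, let $\ell_k(\beta)$ be the unique solution of $\beta\,\ell\,\omega(\ell)^{k-1}=1$. Define
$$\Lambda_k(\beta)=\frac{\omega(\ell_k(\beta))}{\ell_k(\beta)}=\beta\,\omega(\ell_k(\beta))^k,\qquad \mathcal I_k=\int_0^1\frac{dr}{r\,\Lambda_k\big(\nu(r)/r\big)}.\tag{2}$$
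Thus $\mathcal I_1$ is the integral in the abstract. For $\omega(r)=r^a$ we have $\Lambda_1(\beta)=\beta^{1-a}$ and $\Lambda_2(\beta)=\beta^{(1-a)/(1+a)}$.

The function $\ell_k$ is continuous and decreases to $0$. The function $\Lambda_k$ is nondecreasing and $\Lambda_k(\beta)/\beta$ is nonincreasing, so multiplying $\nu$ by a constant does not affect the finiteness of $\mathcal I_k$. Also,
$$1/\beta\le\ell_k(\beta)\le1,\qquad 1\le\Lambda_k(\beta)\le\beta\qquad(\beta\ge1).\tag{3}$$

The following version of the standard cocoercivity inequality is what distinguishes minimization from saddle point problems.

**Proposition 1.** Let $f$ be convex and differentiable on an open convex set $\mathcal U$, with $|\nabla f(z)-\nabla f(w)|\le K\nu(|z-w|)$ on $\mathcal U$. Put $\Delta=\nabla f(z)-\nabla f(w)$. If the closed ball of radius $\epsilon$ about $z$ lies in $\mathcal U$, then
$$\epsilon|\Delta|-\langle\Delta,z-w\rangle\le K\epsilon\,\nu(\epsilon).$$

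*Proof.* For a unit vector $u$,
$$f(w)+\langle\nabla f(w),z-\epsilon u-w\rangle\le f(z-\epsilon u)\le f(z)-\epsilon\langle\nabla f(z),u\rangle+K\epsilon\,\nu(\epsilon).$$
Use $f(z)-f(w)\le\langle\nabla f(z),z-w\rangle$ and maximize over $u$. ∎

## III. Problem Statement

Consider
$$\min_{x\in\mathcal X}\max_{\gamma\in\mathcal Y}L(x,\gamma),$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact and convex. Put $z=(x,\gamma)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The mirror map is $R(z)=R_x(x)+R_\gamma(\gamma)$. With $\partial^+$ denoting the superdifferential, let $F=\partial_xL\times(-\partial_\gamma^+L)$.

The dynamics of [1], in normal cone form, are
$$\frac{d}{dt}\nabla R(z(t))=\nabla^2R(z(t))\,\dot z(t)\in-F(z(t))-\mathcal N_{\mathcal Z}(z(t)).\tag{4}$$
A *solution* is an absolutely continuous curve in $\mathcal Z$ that satisfies (4) almost everywhere. Existence is treated in [1, Lemma 3]. We say that *uniqueness holds* if any two solutions with the same initial point agree on their common interval of definition.

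**Assumption 1.** The function $L$ is convex-concave and $G$-Lipschitz on an open convex neighborhood $\mathcal U$ of $\mathcal Z$. The map $R$ is $C^2$ near $\mathcal Z$, and for $z,w\in\mathcal Z$,
$$\sigma I\preceq\nabla^2R(z)\preceq\sigma^{-1}I,\qquad|\nabla^2R(z)-\nabla^2R(w)|\le K\omega(|z-w|).$$

Every strongly convex $C^2$ mirror map satisfies these bounds for some $\sigma>0$, $K$ and $\omega$. Under Assumption 1, $F$ is bounded and monotone on $\mathcal Z$.

**Assumption 2.** The function $L$ is differentiable, with $|\nabla L(z)-\nabla L(w)|\le K\nu(|z-w|)$ on $\mathcal U$. Each of $\mathcal X,\mathcal Y$ is either a polytope or a set $\{h\le0\}$, where $h$ is convex on the whole space, $\nabla h$ is locally Lipschitz and $\min h<0$.

This covers simplices, boxes, ellipsoids, and $p$-norm balls with $p=1$ or $p\ge2$.

From now on, **$k=1$ refers to general saddle point problems, and $k=2$ to minimization problems**, meaning $m=0$. Section IV proves uniqueness when $\mathcal I_k=\infty$. Section V proves the converse, and Section VI turns to the algorithm.

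## IV. Uniqueness for the Projected Dynamical System

Assumption 1 is in force in this section. Constants may depend on the constraint sets and their defining functions, and on $\mathcal U,G,\sigma,K,\omega$. They do not depend on $\nu$ or on the solutions.

### A. An Estimate on Short Time Windows

**Lemma 1.** Let $z$ be a solution, with $\nabla^2R(z)\dot z=-g-\eta$, $g\in F(z)$ and $\eta\in\mathcal N_{\mathcal Z}(z)$. Then $|\dot z|+|\eta|\le C$ almost everywhere.

*Proof.* The function $\tau\mapsto\langle\eta(t),z(\tau)\rangle$ is maximal at $\tau=t$, so $\langle\eta,\dot z\rangle=0$ almost everywhere. Hence $\sigma|\dot z|^2\le|g||\dot z|$. This bounds $\dot z$, and the equation then bounds $\eta$. ∎

For two solutions $z,w$, put
$$q=z-w,\qquad p=\nabla R(z)-\nabla R(w),\qquad E=\langle p,q\rangle .$$
Then $\sigma|q|^2\le E\le\sigma^{-1}|q|^2$.

**Lemma 2.** There are $\ell_0\in(0,1]$ and $C_1$ with the following property. Let $0<r,\ell\le\ell_0$, and suppose that $|q|\le r$ on an interval $J=[t_0,t_1]$ of length at most $\ell$. Put $\rho=r\omega(\ell)$. Then
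$$E(t_1)-E(t_0)\le C_1\rho\,(r+\ell\,\Gamma)\tag{5}$$
for each of the following values of $\Gamma$:

- (a) $\Gamma=1$;
- (b) $\Gamma=\nu(r)$, if Assumption 2 holds;
- (c) $\Gamma=\nu(\rho)$, if Assumption 2 holds and $m=0$.

*Proof.* **Step 1: freezing the metric.** We have $p=A(t)q$, where $A(t)=\int_0^1\nabla^2R(w+\tau q)\,d\tau$. Put $A=A(t_0)$. Lemma 1 and (1) give $|A(t)-A|\le C\omega(\ell)$ on $J$. Define the inner product $\langle u,v\rangle_*=\langle u,A^{-1}v\rangle$. On $J$,
$$|A^{-1}p-q|\le C_0\rho,\qquad\big||p|_*^2-E\big|\le C\rho r.\tag{6}$$
Monotonicity gives $\langle\dot p,q\rangle\le0$, and Lemma 1 gives $|\dot p|\le C$. Therefore
$$\tfrac{d}{dt}|p|_*^2=2\langle\dot p,A^{-1}p\rangle\le C\rho .$$
Integrating and using (6) proves (a).

From now on Assumption 2 holds. The difficulty is that the two normal vectors can differ by order one even when $q$ is small.

**Step 2: splitting the normal vectors.** Write $\mathcal Z=\{h_i\le0\text{ for all }i\}$ with finitely many $h_i$, each depending only on $x$ or only on $\gamma$. Each $h_i$ is either affine or the single defining function of $\mathcal X$ or $\mathcal Y$. The normal vectors of the two solutions are
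$$\eta_z=\sum_i\lambda_i\nabla h_i(z),\qquad\eta_w=\sum_i\lambda_i'\nabla h_i(w),$$
where $\lambda_i,\lambda_i'\ge0$ and $\lambda_ih_i(z)=\lambda_i'h_i(w)=0$. Discard every constraint that is inactive for both solutions throughout $J$.

Put $\mathbf a_i(t)=\int_0^1\nabla h_i(w+\tau q)\,d\tau$. Since $\langle\mathbf a_i,q\rangle=h_i(z)-h_i(w)$,
$$(\lambda_i-\lambda_i')\langle\mathbf a_i,q\rangle=-\lambda_ih_i(w)-\lambda_i'h_i(z)\ge0.\tag{7}$$
With $\Delta=F(z)-F(w)$, the dynamics give
$$-\dot p=\Delta+\Delta'+\sum_i(\lambda_i-\lambda_i')\mathbf a_i,\tag{8}$$
where
$$\Delta'=\sum_i\big[\lambda_i(\nabla h_i(z)-\mathbf a_i)+\lambda_i'(\mathbf a_i-\nabla h_i(w))\big].$$
Convexity of the $h_i$ gives $\langle\Delta',q\rangle\ge0$. Only nonaffine constraints contribute to $\Delta'$. For these, $|\nabla h_i|\ge c$ on $\{h_i=0\}$ because $\min h_i<0$, so their multipliers are bounded by Lemma 1. Hence $|\Delta'|\le Cr$.

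For an affine constraint, $\mathbf a_i$ is a constant vector from a fixed finite list. For a retained nonaffine constraint, $\mathbf a_i$ is $C$-Lipschitz in $t$. It also satisfies $|\mathbf a_i|\ge c/2$ on $J$ if $\ell_0$ is small, since the constraint is active somewhere in $J$. Such a vector is orthogonal to all other $\mathbf a_j$ in both inner products, because $A$ is block diagonal.

For a set $S$ of indices, let $V_S(t)=\operatorname{span}\{\mathbf a_i(t):i\in S\}$, and let $\Pi_S(t)$ be the $*$-orthogonal projector onto it. By the preceding paragraph, $\dim V_S$ is constant on $J$ and $\Pi_S$ is $C$-Lipschitz. Moreover, for a constant $\vartheta>0$,
$$|\mathbf a_i-\Pi_S\mathbf a_i|_*\ge\vartheta|\mathbf a_i|\quad\text{whenever }\mathbf a_i\notin V_S.\tag{9}$$

**Step 3: a modified energy.** Choose constants $0=c_0<c_1<\dots<c_{n+m}$ recursively so that
$$\vartheta^2(c_{j+1}^2-c_j^2)>(C_0+\sigma^{-1/2}c_j)^2.\tag{10}$$
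Define the Lipschitz function
$$\Psi(t)=|p|_*^2+\max_S\big\{c_{\dim V_S}^2\,\rho^2-|\Pi_Sp|_*^2\big\},$$
where $S=\emptyset$ is allowed. The maximum lies between $0$ and $C\rho^2$. Since $\rho\le r$, (6) gives $|\Psi-E|\le C\rho r$.

Fix a time, a maximizing set $S$, and $j=\dim V_S$. Put $\xi=A^{-1}(p-\Pi_Sp)$. Comparing $S$ with $\emptyset$ gives $|\Pi_Sp|_*\le c_j\rho$. Hence
$$|\xi-q|\le(C_0+\sigma^{-1/2}c_j)\rho.\tag{11}$$

*Claim:* $(\lambda_i-\lambda_i')\langle\mathbf a_i,\xi\rangle\ge0$ for every $i$.

If $\mathbf a_i\in V_S$, then $\langle\mathbf a_i,\xi\rangle=0$. Otherwise, comparing $S$ with $S\cup\{i\}$ gives
$$\frac{\langle\mathbf a_i,\xi\rangle^2}{|\mathbf a_i-\Pi_S\mathbf a_i|_*^2}=|\Pi_{S\cup\{i\}}p|_*^2-|\Pi_Sp|_*^2\ge(c_{j+1}^2-c_j^2)\rho^2 .$$
By (9)–(11), $|\langle\mathbf a_i,\xi\rangle|>|\mathbf a_i||\xi-q|$. So $\langle\mathbf a_i,q\rangle$ is nonzero and has the sign of $\langle\mathbf a_i,\xi\rangle$. The claim follows from (7).

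**Step 4: conclusion.** At almost every time, the derivative of a finite maximum of Lipschitz functions equals that of any maximizing member. Using (8), (11) and the claim,
$$\dot\Psi=2\langle\dot p,\xi\rangle-2\langle\Pi_Sp,\dot\Pi_Sp\rangle_*\le-2\langle\Delta,q\rangle+2C_2\rho|\Delta|+C\rho r .$$
For (b), use $\langle\Delta,q\rangle\ge0$ and $|\Delta|\le K\nu(r)$. For (c), apply Proposition 1 with $\epsilon=C_2\rho$, which is permitted when $\ell_0$ is small, and then use (1). In both cases $\dot\Psi\le C\rho(\Gamma+r)$. Integration over $J$ and the bound $|\Psi-E|\le C\rho r$ give (5). ∎

### B. Doubling Time, Uniqueness and Sensitivity

Decrease $\ell_0$ so that $2C_1\omega(\ell_0)\le\sigma/4$. Put $D=\sqrt{E/\sigma}$, so that $|q|\le D\le|q|/\sigma$.

Call $\ell>0$ *admissible for $r$* if $\ell\,\Gamma\le r$ for one of the values of $\Gamma$ available in Lemma 2, with $\rho=r\omega(\ell)$. Decreasing $\ell$ preserves admissibility.

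**Lemma 3.** Let $r\le\ell_0$ and let $\ell$ be admissible for $r$. If $D$ passes from $r/2$ to $r$ in time $\tau$ without exceeding $r$, then $\tau\ge c\min\{1,\ell/\omega(\ell)\}$.

*Proof.* Put $\ell'=\min\{\ell,\ell_0\}$. Divide the time interval into at most $1+\tau/\ell'$ pieces of length at most $\ell'$. Summing (5) gives
$$\tfrac34\sigma r^2\le(1+\tau/\ell')\,2C_1r^2\omega(\ell').$$
Therefore $\tau\ge\sigma\ell'/(4C_1\omega(\ell'))$. ∎

**Theorem 1.** Let Assumption 1 hold.

1. If Assumption 2 holds and $\mathcal I_k=\infty$, then uniqueness holds.
2. If Assumption 2 holds with $\nu(r)=\beta r$ and $\beta\ge1$, then any two solutions satisfy
$$|z(t)-w(t)|\le C\exp\big(C\Lambda_k(\beta)\,t\big)\,|z(0)-w(0)|,$$
with $C$ independent of $\beta$ and $t$.
3. If $\int_0^1dr/\omega(r)=\infty$, then uniqueness holds without Assumption 2.

*Proof.* 1) For $r\le\ell_0$, the length $\ell=\ell_k(\nu(r^k)/r^k)$ is admissible. For $k=1$ we have $\ell\,\nu(r)=r$, so case (b) applies. For $k=2$, case (a) applies if $\ell\le r$. If $\ell>r$, then $\rho=r\omega(\ell)\ge r^2$, and case (c) applies because
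$$\ell\,\nu(\rho)\le\ell\rho\,\frac{\nu(r^2)}{r^2}=r .$$
For this length, $\ell/\omega(\ell)=\phi(r^k)$, where $\phi(r)=1/\Lambda_k(\nu(r)/r)$ is nondecreasing.

Suppose $D(0)=0$ and $D(T)>0$. Apply Lemma 3 between the first hitting times of the levels $2^{-j-1}$ and $2^{-j}$, for all large $j$. These intervals do not overlap, so $\sum_j\min\{1,\phi(2^{-kj})\}<\infty$. By monotonicity of $\phi$, this forces $\mathcal I_k=\int_0^1\phi(r)\,dr/r<\infty$, a contradiction.

2) The length $\ell_k(\beta)$ is admissible for every $r$. By Lemma 3 and (3), each doubling of $D$ below $\ell_0$ takes time at least $c/\Lambda_k(\beta)$. Thus
$$\min\{D(t),\ell_0\}\le2^{1+\Lambda_k(\beta)t/c}D(0).$$
Since $\mathcal Z$ is bounded, $D\le C\min\{D,\ell_0\}$, and the estimate follows.

3) The length $\ell=r$ is admissible by case (a). As in part 1, non-uniqueness would imply $\sum_j2^{-j}/\omega(2^{-j})<\infty$, and hence $\int_0^1dr/\omega(r)<\infty$. ∎

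**Remark 1.** Part 1 depends on the metric being a Hessian. On $[-1,1]^2$ with coordinates $(s,u)$, take the metric whose inverse has diagonal entries $1$ and off-diagonal entries $\omega(|u|)/2$. The gradient flow of the linear function $-s$ is $\dot s=1$, $\dot u=\omega(|u|)/2$. It has several solutions from the origin whenever $\int_0^1dr/\omega(r)<\infty$.

## V. Sharpness of the Conditions

We work on $\mathcal Z=[-1,1]^3$ and $\mathcal U=(-2,2)^3$, with $z=(s,y)$ and $y=(u,v)$. For $k=1$ we take $x=(s,u)$ and $\gamma=v$. For $k=2$ we take $x=z$. All examples have the form
$$R=e^{-s}+\tfrac12(u^2+v^2)+Q(s,u),\qquad L=e^{-s}+\tfrac12\big(u^2+(-1)^kv^2\big)+Q(s,u)+W(z).\tag{12}$$
Let $\Sigma=\operatorname{diag}(1,1,(-1)^k)$. Then $F=\nabla R+\Sigma\nabla W$, so in the interior of $\mathcal Z$ the dynamics (4) read
$$\frac{d}{dt}\big(e^t\nabla R(z)\big)=-e^t\,\Sigma\nabla W(z).\tag{13}$$

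### A. An Amplifying Cell

The building block acts in four stages. The metric softens in the $u$ direction, which enlarges a displacement along $u$. The objective then turns the displacement onto the $v$ axis. There the metric is restored without affecting the displacement. Finally, the objective completes the turn.

A saddle function can perform the turn without loss. A convex function must dissipate while turning, and needs more curvature to keep the loss below the gain.

**Lemma 4.** Let $[s_*,s_*+\ell]\subseteq[0,1]$, $\epsilon:=\omega(\ell)\le\frac12$ and $0<\delta\le\ell/4$. Put $\beta=1/(\ell\epsilon^{k-1})$. There are smooth functions $Q(s,u)$, $W(z)$ and a smooth curve $Y:[s_*,s_*+\ell]\to\mathbb R^2$ with the following properties, where $C$ is absolute.

1. $Q$ and $W$ vanish for $s\le s_*$. Their gradients are supported in the slab $s_*<s<s_*+\ell$, and $\nabla_yQ=\nabla_yW=0$ on the axis $y=0$.
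2. $|\nabla^iQ|\le C\epsilon\ell^{2-i}$ for $i=1,2,3$.
3. $|\nabla W|\le C\beta\delta$ and $|\nabla^2W|\le C\beta$. Also $\nabla^2_{xx}W\succeq-C(\beta\delta/\ell)I$ and, if $k=1$, $\partial^2_{\gamma}W\le C\beta\delta/\ell$.
4. The curve $(t,Y(t))$ solves (13). The vector $e^tY(t)$ starts at $(\delta,0)$, ends at $(e^{\epsilon/k}\delta,0)$, and has norm between $\delta$ and $3\delta$.

*Proof.* **Step 1: the curve.** For $i=1,\dots,4$, fix a smooth nondecreasing function $\chi_i$ that equals $0$ on $(-\infty,i/6]$ and $1$ on $[(i+1)/6,\infty)$. Evaluate these functions at $(s-s_*)/\ell$, and let primes denote $d/ds$. Set
$$\mu=\frac{(k-1)\epsilon}{4\pi},\qquad\chi=\chi_1-\chi_3,\qquad\theta=\frac\pi2\chi_2+\frac{3\pi}2\chi_4,\qquad\varrho=\delta\,e^{\epsilon\chi_1-\mu\theta}.$$
With $B=\operatorname{diag}(e^{-\epsilon\chi},1)$, $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf n^\perp=(-\sin\theta,\cos\theta)$, define
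$$Y=e^{-s}\varrho\,B^{-1}\mathbf n,\qquad\mathbf b=B(\mu\mathbf n-\mathbf n^\perp).$$
We have $\mu\theta\le\epsilon/2$, and $\chi_1=1$ wherever $\theta>0$. The endpoint values and norm bounds in property 4 follow. Also $|Y^{(i)}|\le C\delta\ell^{-i}$ for $i\le2$.

While $\chi_1$ varies, $\varrho B\mathbf n=(\delta,0)$. While $\chi_3$ varies, $\varrho B\mathbf n=(0,\varrho)$ is constant. While $\theta$ varies, $B$ and $\chi_1$ are constant. Hence, on the whole interval,
$$(e^sB^2Y)'=(\varrho B\mathbf n)'=-\theta'\varrho\,\mathbf b.\tag{14}$$

**Step 2: a quadratic model.** Define
$$M=\theta'e^{-\epsilon\chi},\quad P=M\,uv\qquad(k=1),$$
$$M=\theta'/\mu,\quad P=\tfrac12M\langle\mathbf b,y\rangle^2\qquad(k=2).$$
In both cases $M\ge0$ and $|M^{(i)}|\le C\beta\ell^{-i}$ for $i\le2$. At the point $(s,Y(s))$,
$$e^s\big(\partial_uP,\,(-1)^k\partial_vP\big)=\theta'\varrho\,\mathbf b.\tag{15}$$
For $k=1$, both sides equal $\theta'\varrho\,(e^{-\epsilon\chi}\sin\theta,-\cos\theta)$. For $k=2$, use $\langle\mathbf b,e^sY\rangle=\mu\varrho$.

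**Step 3: truncation.** Let $\bar u$ denote the projection of $u$ onto $[-10,10]$. The Lipschitz function
$$\bar u\,\bar v+10(|u|-10)_+-10(|v|-10)_+$$
is convex in $u$, since its successive slopes are $-10,\bar v,10$. Likewise it is concave in $v$. Convolve it with a radial mollifier supported in the unit disc. The result $g$ is smooth and convex-concave, has bounded first and second derivatives, and equals $uv$ on $[-9,9]^2$.

Let $\psi$ be smooth and convex, with bounded first and second derivatives and $\psi(\tau)=\tau^2/2$ on $[-9,9]$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Put
$$\Xi=\delta^2g(y/\delta)\quad(k=1),\qquad\Xi=\delta^2\psi\big(\langle\mathbf b(s),y\rangle/\delta\big)\quad(k=2),$$
$$Q^0=\tfrac12(e^{-2\epsilon\chi}-1)\,u^2\kappa(u/\ell),\qquad W^0=M(s)\,\kappa(u/\ell)\,\kappa(v/\ell)\,\Xi .$$
For $|y|<4\delta$ we have $W^0=P$ and $y+\nabla_yQ^0=B^2y$. Properties 1 and 2 hold for $Q^0,W^0$ by inspection.

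To check property 3, it suffices to consider $|u|,|v|\le2\ell$. There the function $\varphi=\langle\mathbf b(s),y\rangle$ satisfies $|\nabla^i\varphi|\le C\ell^{1-i}$ for $i\le2$. For both values of $k$, it follows that
$$|\Xi|\le C\delta\ell,\qquad|\nabla\Xi|\le C\delta,\qquad\nabla^2\Xi=H+O(\delta/\ell).$$
Here $H$ is $\nabla^2g(y/\delta)$, padded with zeros, if $k=1$, and $H=\psi''(\varphi/\delta)\nabla\varphi\nabla\varphi^\top$ if $k=2$. Thus $H$ is bounded and $H_{xx}\succeq0$, and $H_{\gamma\gamma}\le0$ when $k=1$.

The factor $N=M\kappa(u/\ell)\kappa(v/\ell)$ is nonnegative and satisfies $|\nabla^iN|\le C\beta\ell^{-i}$. The product rule gives $|\nabla W^0|\le C\beta\delta$ and $\nabla^2W^0=NH+O(\beta\delta/\ell)$. This is property 3 for $W^0$.

**Step 4: correcting the clock.** Put $f_Q(s)=(\partial_sQ^0)(s,Y(s))$ and $f_W(s)=(\partial_sW^0)(s,Y(s))$, extended by zero outside the interval. Define
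$$Q=Q^0-\int_{s_*}^sf_Q,\qquad W=W^0-\int_{s_*}^sf_W .$$
Near the curve, $Q^0$ and $W^0$ are quadratic forms in $y$. Therefore
$$|f_Q^{(i)}|\le C\epsilon\delta^2\ell^{-1-i}\quad(i\le2),\qquad|f_W^{(i)}|\le C\beta\delta^2\ell^{-1-i}\quad(i\le1).$$
Since $\delta\le\ell$, properties 1–3 persist.

Along $(t,Y(t))$ we now have $\partial_sQ=\partial_sW=0$. So $e^t\partial_sR=-1$, and the first component of (13) holds. The other two components follow from (14) and (15). ∎

### B. Non-Uniqueness and the Lower Bound on Sensitivity

**Theorem 2.** Suppose $\mathcal I_k<\infty$. Then there is a problem on $[-1,1]^3$ satisfying Assumptions 1 and 2 for which (4) has more than one solution from every point of a nonempty open set. The objective is strongly convex-strongly concave if $k=1$, and strongly convex if $k=2$.

Consequently, uniqueness holds for all problems of type $k$ satisfying Assumptions 1 and 2 if and only if $\mathcal I_k=\infty$.

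*Proof.* **Step 1: choice of scales.** Normalize $\nu(1)=1$. For $0<r\le1$, put
$$\beta(r)=\min\{\nu(r)/r,\;r^{-1/4}\},\qquad\ell(r)=\ell_k(\beta(r)).$$
The function $\beta$ is continuous, nonincreasing and at least $1$. Since $\nu(r)/r\le1/r$, a change of variable gives
$$\int_0^1\frac{dr}{r\Lambda_k(\beta(r))}\le\mathcal I_k+4\int_0^1\frac{dr}{r\Lambda_k(1/r)}\le5\,\mathcal I_k<\infty.\tag{16}$$
In particular $\beta(r)\to\infty$ and $\ell(r)\to0$ as $r\to0$. By (3),
$$\ell(r)\ge r^{1/4},\qquad\beta(r)\,r/\ell(r)\le r^{1/2}.\tag{17}$$

Fix a small $\delta_0>0$. For $j\ge1$, define $\delta_j$ by
$$\delta_j\exp\big(\omega(\ell(\delta_j))/k\big)=\delta_{j-1}.$$
The left side is continuous and strictly increasing in $\delta_j$, so this defines a decreasing sequence. It tends to $0$, since a positive limit would contradict the recursion. Put $\ell^{(j)}=\ell(\delta_j)$ and $\beta_j=\beta(\delta_j)$. Then
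$$\ell^{(j)}=\frac{k\log(\delta_{j-1}/\delta_j)}{\Lambda_k(\beta_j)}\le k\int_{\delta_j}^{\delta_{j-1}}\frac{dr}{r\Lambda_k(\beta(r))}.$$
By (16), $T_0:=\sum_{j\ge1}\ell^{(j)}\le\frac12$ when $\delta_0$ is small.

Put $s_j=\sum_{i>j}\ell^{(i)}$. Apply Lemma 4 on $[s_j,s_{j-1}]$ with amplitude $\delta_j$, obtaining $Q_j,W_j,Y_j$. Its hypotheses hold for small $\delta_0$, by (17) and $\ell(r)\to0$.

**Step 2: regularity and convexity.** Let $Q=\sum_jQ_j$ and $W=\sum_jW_j$. Both series converge uniformly, because their $j$th terms are $O(\ell^{(j)})$. The gradients of different terms have disjoint supports, and the suprema of $|\nabla Q_j|$, $|\nabla^2Q_j|$ and $|\nabla W_j|$ tend to zero. Hence $Q\in C^2$ and $W\in C^1$.

For two points at distance $r$, Lemma 4 and (1) give
$$|\nabla^2Q_j(z)-\nabla^2Q_j(w)|\le C\omega(\ell^{(j)})\min\{1,r/\ell^{(j)}\}\le C\omega(r),$$
$$|\nabla W_j(z)-\nabla W_j(w)|\le C\beta_j\min\{\delta_j,r\}\le C\nu(r).$$
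At most two indices contribute for any pair of points. The other terms of $\nabla^2R$ and $\nabla L$ in (12) are Lipschitz on $\mathcal U$. So $R$ and $L$ have the required moduli.

By Lemma 4 and (17), the objective built from any partial sums satisfies, on $\mathcal U$,
$$\nabla^2_{xx}L\succeq\big(e^{-2}-C\omega(\ell^{(1)})-C\delta_0^{1/2}\big)I .$$
For $k=1$ it also satisfies $\partial_\gamma^2L\le-1+C\delta_0^{1/2}$. For small $\delta_0$ these bounds give strong convexity and concavity uniformly, and both properties pass to the limit. The bound $|\nabla^2Q|\le C\omega(\ell^{(1)})$ makes $R$ strongly convex. Assumptions 1 and 2 therefore hold.

**Step 3: two solutions from the origin.** By the choice of $\delta_j$, the curves $Y_j$ join into a nowhere vanishing curve $Y$ on $(0,T_0]$, with $Y(t)\to0$ as $t\to0$. The curve $(t,Y(t))$ solves $\dot z=-\nabla^2R(z)^{-1}F(z)$ for $t>0$. The right side is continuous, so this curve extends to a solution starting at the origin.

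On the axis $y=0$ we have $\nabla_yR=\nabla_yL=0$. Hence $(s(t),0)$ is a solution whenever
$$\partial_s^2R(s,0)\,\dot s=-\partial_sL(s,0),\qquad s(0)=0.\tag{18}$$
Peano's theorem provides such a function. For small $\delta_0$ it satisfies $\dot s\in[\frac12,\frac32]$, so the curve stays in the interior of $\mathcal Z$ for $t\le\frac12$. This is a second solution.

**Step 4: an open set of initial points.** Let $\Phi(u)=\int_0^{|u|}\nu(r)\,dr$. Let $\zeta(s)\in[0,1]$ be smooth, supported in $(-\frac12,0)$, and equal to $1$ on $[-0.4,-0.1]$. For a small $\varepsilon>0$, add to $W$ the function
$$\varepsilon\,\zeta(s)\big(\Phi(u)+(-1)^k\Phi(v)\big).$$
This does not affect Step 3. The gradient of the new term has modulus $C\nu$ on $\mathcal U$. Apart from the terms containing the nonnegative distribution $\Phi''$, which have the favorable sign, its second derivatives are $O(\varepsilon)$. So the conclusions of Step 2 remain true.

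In the region $s\le0$ the dynamics give $\dot s\in[\frac12,\frac32]$ and
$$\dot u=-u-\varepsilon\zeta(s)\Phi'(u),\qquad\dot v=-v-\varepsilon\zeta(s)\Phi'(v).$$
By (3), $\int_0^1dr/\nu(r)\le\mathcal I_k<\infty$. The quantity $|u|$ is nonincreasing, and while $u\ne0$,
$$\frac d{dt}\int_0^{|u|}\frac{dr}{\nu(r)}\le-\varepsilon\zeta(s).$$
The same holds for $v$. A solution starting with $s\in(-1,-\frac12)$ and small $|y|$ spends time at least $\frac15$ in $\{\zeta=1\}$. If $|y(0)|$ is small enough, it therefore reaches the axis before $s=0$. It then arrives at the origin, where it has two continuations.

The last assertion of the theorem follows from this example and Theorem 1. ∎

Repeating cells of one fixed length shows that the rate in Theorem 1 is optimal.

**Theorem 3.** There are absolute constants $G,\sigma,K$ with the following property. For every $\omega$, each $k$ and all sufficiently large $\beta$, there is a smooth problem on $[-1,1]^3$ satisfying Assumptions 1 and 2 with $\nu(r)=\beta r$, and two solutions with $z(0)\ne w(0)$, such that
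$$|z(t)-w(t)|\ge\exp\big(\Lambda_k(\beta)\,t/k-1\big)\,|z(0)-w(0)|\qquad(0\le t\le\tfrac12).$$

*Proof.* Put $\ell=\ell_k(\beta)$ and $\epsilon=\omega(\ell)$. Both are small when $\beta$ is large. For $0\le j<\lceil1/(2\ell)\rceil$, apply Lemma 4 on $[j\ell,(j+1)\ell]$ with amplitude $\delta e^{j\epsilon/k}$, and add the resulting functions. If $\delta$ is small enough, the estimates in Step 2 of the previous proof give both assumptions with absolute constants.

Let $z(t)=(t,Y(t))$ be the concatenated curve, and let $w$ be the axis solution (18). Then $|z(0)-w(0)|=\delta$, and for $t\le\frac12$,
$$|z(t)-w(t)|\ge|Y(t)|\ge\delta\,e^{-t}e^{(t/\ell-1)\epsilon/k}\ge\delta\exp\big(\Lambda_k(\beta)\,t/k-1\big).\qquad∎$$

Some restriction on the constraint sets is needed in Assumption 2. On general convex sets, even a linear objective does not compensate for a rough Hessian.

**Corollary 1.** Uniqueness holds for all problems satisfying Assumption 1 if and only if $\int_0^1dr/\omega(r)=\infty$. If the integral is finite, uniqueness fails for the minimization of a linear function over some convex body in $\mathbb R^4$.

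*Proof.* Sufficiency is part 3 of Theorem 1. Suppose the integral is finite, and take $\nu(r)=\sqrt r$. For $r\le1$, the length $\ell=\ell_2(r^{-1/2})$ satisfies $\ell^2\le\ell\,\omega(\ell)=r^{1/2}$. Therefore
$$\mathcal I_2\le\int_0^1\frac{r^{1/4}}{\omega(r^{1/4})}\,\frac{dr}r=4\int_0^1\frac{dr}{\omega(r)}<\infty .$$
Let $L,R$ be given by Theorem 2 with $k=2$. Minimize the coordinate $h$ over
$$\Big\{(z,h):z\in[-1,1]^3,\ L(z)\le h\le1+\max_{[-1,1]^3}L\Big\},$$
using the mirror map $R(z)+h^2/2$.

Put $\lambda=(1+\langle\nabla L,(\nabla^2R)^{-1}\nabla L\rangle)^{-1}$, a positive continuous function. For either solution $z$ from the origin, solve $\dot\tau=\lambda(z(\tau))$ with $\tau(0)=0$. Then $\hat z=z\circ\tau$ and $\hat h=L(\hat z)$ satisfy
$$\frac d{dt}\big(\nabla R(\hat z),\hat h\big)=(-\lambda\nabla L,\ \lambda-1)=-(0,1)-\lambda\,(\nabla L,-1).$$
The vector $(\nabla L,-1)$ is an outward normal, so this is (4). One lifted solution stays in $\{y=0\}$ and the other does not. ∎

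**Remark 2.** Three variables are necessary for branching at an interior point when $L\in C^1$. Indeed, let $n+m=2$ and let two solutions start at an interior point $z_0$. If $F(z_0)=0$, the Bregman divergence $R(z_0)-R(z)-\langle\nabla R(z),z_0-z\rangle$ is nonincreasing, so both are constant.

Otherwise, their images under $\nabla R$ are integral curves of the continuous field $\mathbf f=-F\circ(\nabla R)^{-1}$. After a rotation, $\mathbf f_1>0$ locally, and both curves are graphs over the first coordinate. If the graphs separated, they would bound, together with a vertical segment, a region with positive outward flux. But mollifying $F$ preserves monotonicity and gives fields converging uniformly to $\mathbf f$, with divergence $-\operatorname{tr}\big(DF_\varepsilon(\nabla^2R)^{-1}\big)\le0$. So the graphs coincide. The motion along them is a scalar autonomous equation with a positive continuous right side, which has a unique solution. In one variable, only the first and last of these arguments are needed.

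## VI. SSPMD Algorithm

With a constant step size $\alpha$, the SSPMD update of [1] is characterized by
$$\nabla R(z_{j+1})=\nabla R(z_j)-\alpha(\hat g_j+\eta_j),\qquad z_{j+1}\in\mathcal Z,\quad\eta_j\in\mathcal N_{\mathcal Z}(z_{j+1}).\tag{19}$$
Let $\mathcal F_j$ denote the history before the $j$th oracle call.

**Assumption 3.** The initial iterate is deterministic, $\mathbb E[\hat g_j\mid\mathcal F_j]=F(z_j)$, and $\mathbb E[|\hat g_j|^2\mid\mathcal F_j]\le K'$ with $K'$ independent of $\alpha$.

Let $z^\alpha$ be the piecewise linear curve with $z^\alpha(j\alpha)=z_j$. We say that SSPMD has a *well-defined limit* if, for every $\bar z\in\mathcal Z$ and $T>0$, there is a single curve to which $z^\alpha$ converges, uniformly on $[0,T]$ and in probability, whenever Assumption 3 holds, $\alpha\to0$ and $z^\alpha(0)\to\bar z$.

**Corollary 2.** SSPMD has a well-defined limit for all problems of type $k$ satisfying Assumptions 1 and 2 if and only if $\mathcal I_k=\infty$. In that case the limit is the solution of (4).

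*Proof.* Suppose $\mathcal I_k=\infty$. Pairing (19) with $z_{j+1}-z_j$ gives $|z_{j+1}-z_j|\le\alpha|\hat g_j|/\sigma$, and hence $|\eta_j|\le C|\hat g_j|$. Fix $N>0$. By the inequalities of Markov and Doob, the bounds
$$\alpha\sum_{j\alpha\le T}|\hat g_j|^2\le N,\qquad\max_{j\alpha\le T}\Big|\alpha\sum_{i\le j}\big(\hat g_i-F(z_i)\big)\Big|\le\alpha^{1/4}\tag{20}$$
hold with probability at least $1-C/N-C\sqrt\alpha$, where $C$ now depends on $T$ and $K'$.

Take any sequence of sample paths satisfying (20), with $\alpha\to0$ and $z^\alpha(0)\to\bar z$. The derivatives $\dot z^\alpha$ and the step functions formed from $\hat g_j$ and $\eta_j$ are bounded in $L^2$. Along a subsequence, $z^\alpha$ converges uniformly to an absolutely continuous curve $z$, and the step functions converge weakly to some $g$ and $\eta$.

By (20) and continuity of $F$, we have $g=F(z)$. For each $w\in\mathcal Z$, integrate $\langle\eta_j,w-z_{j+1}\rangle\le0$ over any measurable set of times and pass to the limit. Using a countable dense set of points $w$, we obtain $\eta\in\mathcal N_{\mathcal Z}(z)$ almost everywhere. Summing (19) then shows that $z$ solves (4) with $z(0)=\bar z$.

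This solution is unique by Theorem 1. Hence the paths satisfying (20) converge to it uniformly. Letting $N\to\infty$ gives convergence in probability.

Now suppose $\mathcal I_k<\infty$, and use exact gradients in the example of Theorem 2. Let $z$ be either solution from the origin. For $0<t\le T_0$ it lies in the interior of $\mathcal Z\cap\{s>0\}$. There the data are smooth, and (19) is Euler's method in the variable $\nabla R$. For each large integer $i$, the iterates started at $z(1/i)$ therefore converge to $z(\cdot+1/i)$ on $[0,T_0/2]$ as $\alpha\to0$.

A diagonal choice gives runs whose step sizes and initial points tend to zero and whose limit is $z$. Both solutions arise in this way, so the limit is not well defined. ∎

## VII. Conclusion and Future Direction

On polytopes and smooth convex bodies, regularity of the objective can replace regularity of the mirror map, and the integrals $\mathcal I_1$ and $\mathcal I_2$ describe exactly how far. Saddle point problems need more regularity than minimization because they can rotate a perturbation without dissipating it. The same mechanism produces the two optimal sensitivity rates $\Lambda_1$ and $\Lambda_2$.

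Two questions remain open. Our constants depend on the dimension and on the angles of the constraint set, and we have not optimized that dependence. Also, the sensitivity bounds are proved for the continuous-time dynamics, and it would be useful to know the largest step sizes at which the algorithm has the same rates.
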